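# Reward-Predictive Representations Save Data Only When They Are Nearly One-Hot

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that reuses a state representation hopes to solve its next task with less data. Linear successor feature models propose reusing a reward-predictive representation, one that linearly predicts rewards and its own future values. This article determines how much data such a representation saves in the worst case, separately for every representation. Suppose it has dimension $n$ and lies at distance $\delta$ from a one-hot encoding after the best linear change of coordinates. For a fixed discount factor and accuracy $\varepsilon\ll\delta$, finding an $\varepsilon$-optimal policy takes $\tilde\Theta\big((n+\delta^2|\mathcal S|)\,|\mathcal A|/\varepsilon^2\big)$ sampled transitions. For $\varepsilon\gg\delta$ the term $\delta^2|\mathcal S|$ disappears. The lower bound containing this term holds for one fixed reward function and for an agent that is given the exact model. A representation that is far from one-hot is therefore no better than a lookup table, although it predicts every expected reward sequence perfectly. The proof rests on a rigidity theorem with constants independent of the dimension: a linear feature space that can approximately express a greedy decision is approximately a state aggregation. The analysis also covers inexact models, and a second rigidity theorem covers randomly drawn rewards.

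## 1 Introduction

One purpose of state representations in reinforcement learning (RL) is to let experience gathered at one input stand in for experience at another. Consider a delivery robot that summarizes its camera image by its position and predicts where it will be on average. One corridor ends in the middle of a hall. Another ends beside the left exit or the right exit with equal probability. The predicted position is the same for both. If payoffs are linear in position, every plan fixed in advance also has the same expected payoff. Yet a robot that looks before it turns should take the second corridor, and its predictions cannot tell it which corridor that is. This article asks which representations leave such questions open, and how much data is needed to answer them.

Successor features (SFs) transfer knowledge between tasks that differ in their rewards (Barreto et al., 2017). Lehnert and Littman (2020) introduced the Linear Successor Feature Model (LSFM) to transfer across transition functions as well. An exact LSFM predicts the expected reward of every action sequence, and its representation is called *reward-predictive*. They proved that a one-hot reward-predictive representation encodes a bisimulation, so that a new task reduces to a small latent task. They then moved to real-valued representations and showed experimentally that reusing them can reduce the data needed in a new task. Sample complexity bounds were left open.

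This article gives matching bounds for every representation, up to logarithms and factors that depend on the discount. They depend on the representation through only two numbers: its dimension and its distance from a one-hot encoding. Near a one-hot encoding, the LSFM serves as a control variate and the cost per state falls with the square of this distance. Far from one, the LSFM gives no worst-case advantage over tabular learning.

Section 2 defines the setting. Section 3 presents the main theorem and the three results behind it. Section 4 turns to value prediction and random rewards, and Section 5 discusses related work. All proofs are in Appendix A.

## 2 Reward-Predictive State Representations

A task is a Markov decision process with a finite state space $\mathcal S$, a finite action space with $|\mathcal A|\ge4$, transition matrices $P_a$, and reward functions $r_a:\mathcal S\to[0,1]$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. Policies are stationary and may be stochastic. The value of a policy is $V^\pi(s)=\mathbb E[\sum_{t\ge0}\gamma^tr_{a_t}(s_t)\mid s_0=s]$, and $\pi$ is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$ at every state.

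A state representation maps each state $s$ to a vector $\phi_s\in\mathbb R^n$, where $n\ge2$. Its linear read-outs form the space
$$\mathcal L=\{s\mapsto\phi_s^\top w: w\in\mathbb R^n\}.$$
Throughout, $\dim\mathcal L=n$ and $\mathcal L$ contains the constant functions. This can be arranged by appending a bias coordinate and deleting redundant coordinates. Unmarked norms are maximum norms, and
$$d(h)=\min_{g\in\mathcal L}\|h-g\|$$
is the error of the best linear fit to a function $h$. Note that $d$ is a seminorm.

### 2.1 Compatible Tasks

A representation is meant to be reused in those tasks where it remains reward-predictive.

**Definition 1 (Compatible Task).** A task is *$\beta$-compatible* with $\phi$ if, for all actions $a$ and all $g\in\mathcal L$,
$$d(r_a)\le\beta\qquad\text{and}\qquad d(P_ag)\le\beta\|g\|.$$

Let $\Phi$ be the matrix with rows $\phi_s^\top$. A task is $0$-compatible exactly when it has an exact linear action model (Sutton et al., 2008), that is, $r_a=\Phi w_a$ and $P_a\Phi=\Phi M_a$. This is equivalent to having an exact LSFM:
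$$r_a=\Phi w_a,\qquad \Phi F_a=\Phi+\gamma P_a\Phi\bar F,\tag{1}$$
where a bar denotes the average over actions. In one direction, take $F_a=I+\gamma M_a(I-\gamma\bar M)^{-1}$. In the other, averaging (1) gives $(I-\gamma\bar P)\Phi\bar F=\Phi$, so $\bar F$ is invertible and $M_a=(F_a-I)\bar F^{-1}/\gamma$ works. In such a task, the expected last reward of the action sequence $a_1,\dots,a_t$ from state $s$ is exactly $\phi_s^\top M_{a_1}\cdots M_{a_{t-1}}w_{a_t}$.

The agent learns from a generative model. In one *query*, it chooses a pair $(s,a)$ and observes $r_a(s)$ and a sampled next state.

**Definition 2 (Sample Complexity).** $N(\phi,\beta,\varepsilon)$ is the smallest query budget with which some agent, knowing $\phi$, $\beta$ and $\varepsilon$, returns an $\varepsilon$-optimal policy with probability at least $3/4$ in every $\beta$-compatible task.

The agent sees the states themselves and may use $\phi$ in any way. It is not restricted to linear value functions.

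### 2.2 Distance to One-Hot Representations

An invertible linear change of coordinates does not alter $\mathcal L$. The next definition is invariant under such changes.

**Definition 3 (Distance to One-Hot).**
$$\delta=\delta(\phi)=\min_{T,\,c}\ \max_{s\in\mathcal S}\ \|T\phi_s-e_{c(s)}\|_1 .$$
Here $T$ ranges over $n\times n$ matrices, $c$ ranges over surjections $\mathcal S\to\{1,\dots,n\}$, and $e_i$ is the $i$th one-hot vector. The sets $c^{-1}(i)$ are called *cells*.

Taking $T=0$ shows that $\delta\le1$. The distance is zero exactly when $\mathcal L$ consists of all functions that are constant on the cells of a partition. A soft clustering into $n$ nonempty clusters that gives each state weight at least $1-\eta$ on its own cluster has $\delta\le2\eta$.

## 3 Connections to Sample Complexity

Without a representation, the sample complexity is of order $H^3|\mathcal S||\mathcal A|/\varepsilon^2$ up to logarithms (Azar et al., 2013; Li et al., 2020). The main theorem shows that a representation replaces $|\mathcal S|$ by the effective number of states
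$$S_{\rm eff}(x)=n+\delta^2|\mathcal S|\cdot\mathbf 1[x<\delta]+|\mathcal S|\cdot\mathbf 1[x<\beta].$$

**Theorem 1.** There are absolute constants $c_0,C_0>0$ such that, for every representation $\phi$, every $\beta\ge0$ and every $0<\varepsilon\le c_0H$,
$$c_0H^3\,\frac{|\mathcal A|}{\varepsilon^2}\,S_{\rm eff}\!\Big(\frac{\varepsilon}{c_0H}\Big)\ \le\ N(\phi,\beta,\varepsilon)\ \le\ C_0H^9\Lambda^2\,\frac{|\mathcal A|}{\varepsilon^2}\,S_{\rm eff}\!\Big(\frac{\varepsilon}{180H^4}\Big),$$
where $\Lambda=\log(|\mathcal S||\mathcal A|H^2/\varepsilon)$.

For a fixed discount factor, the two sides agree up to logarithms, except when $\varepsilon$ is within a constant factor of $\delta$ or $\beta$. Table 1 lists the three regimes.

| Accuracy | Effective number of states | Role of the representation |
|---|---|---|
| $\varepsilon\gg\delta+\beta$ | $n$ | state aggregation |
| $\beta\ll\varepsilon\ll\delta$ | $n+\delta^2\lvert\mathcal S\rvert$ | variance reduction |
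| $\varepsilon\ll\beta$ | $\lvert\mathcal S\rvert$ | none |

*Table 1: What a reward-predictive representation saves.*

If $\delta$ is bounded away from zero, the lower bound equals the tabular rate in every parameter, including $H$. The next three subsections present the ingredients of the theorem.

### 3.1 Encoding Greedy Decisions

Predicting the rewards of an action sequence uses only linear operations. Reacting to the current state also requires a maximum. Because $\max(f,g)=(f+g+|f-g|)/2$, the following quantity measures how well $\mathcal L$ expresses a choice between two actions.

**Definition 4 (Greedy Defect).** $\Delta=\Delta(\phi)=\max\{d(|f|): f\in\mathcal L,\ \|f\|\le1\}$.

Fitting the constant $1/2$ shows that $\Delta\le1/2$. Simple representations attain this bound.

- For three states with features $(1,0)$, $(\tfrac12,\tfrac12)$, $(0,1)$, the read-out $f=(1,0,-1)$ has $d(|f|)=1/2$.
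- For a lock whose two dials are each encoded by their own one-hot vector, take $f=(x_1+x_2)/2$, where $x_i$ is a nonconstant $\pm1$-valued function of dial $i$. Then $|f|=(1+x_1x_2)/2$, and again $d(|f|)=1/2$.

One might hope that some high-dimensional code has a small defect while distinguishing many more than $n$ situations. The next theorem rules this out.

**Theorem 2 (Rigidity).** Every representation satisfies $\Delta/6\le\delta\le10^6\Delta$. If $\Delta\le10^{-6}$, then $\delta\le12\Delta$.

The constants are not optimized. Theorem 1 needs only that they are independent of $n$ and $|\mathcal S|$. The usual way to isolate one cell takes a minimum over functions separating it from all the other cells, and the error of that construction grows with their number. Appendix A.1 uses a packing argument instead.

### 3.2 Generalization Across Transition Functions

By duality, a positive defect yields two next-state distributions that have the same expected features but offer different opportunities to react. These play the role of the two corridors. Which action leads to the better one can be chosen freely at every state without changing the LSFM.

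**Proposition 1.** Fix any $r\in\mathcal L$ with minimum $0$ and maximum $1$, and tell the agent that $r_a=r$ for all actions. In each of the following cases, if $\varepsilon\le HG_0/288$, the agent needs at least $10^{-6}H^3|\mathcal A|\,k\,G_0^2/\varepsilon^2$ queries.

(a) $\Delta>0$, with $k=|\mathcal S|$ and $G_0=\Delta/14$. The hard tasks are $0$-compatible and share one LSFM, which may be given to the agent.

(b) $\delta\le1/3$, with $k=n$ and $G_0=1/2$. The hard tasks are $0$-compatible.

(c) $\varepsilon\le H^2\beta/72$, with $k=|\mathcal S|$ and $G_0=1/2$. The hard tasks are $\beta$-compatible.

Only the transitions vary in these families. In case (a), the agent already knows the expected next feature vector for every state and action. Replacing the linear predictor of this vector by a nonlinear one therefore cannot help.

The same tasks limit what is possible without new data. Following Lehnert and Littman (2020), call a policy *abstract* if it depends on $s$ only through $\phi_s$.

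**Corollary 1.** There are two $0$-compatible tasks with the same rewards and the same LSFM such that every policy loses at least $H\Delta/3000$ in value at some state of one of them. If $\phi$ maps two states to the same vector, there is a single $0$-compatible task in which every abstract policy loses this much at some state.

### 3.3 Learning with Nearly One-Hot Representations

The upper bound begins with interpolation from one state per cell. Let $c$ attain the minimum in Definition 3 and choose representatives $s_i\in c^{-1}(i)$.

**Lemma 1.** Suppose $\delta\le1/3$. For each $y\in\mathbb R^n$ there is a unique $Ly\in\mathcal L$ with $(Ly)(s_i)=y_i$ for all $i$. It satisfies $|(Ly)(s)-y_{c(s)}|\le3\delta\|y\|$ at every state. In particular, $\|Ly\|\le2\|y\|$.

The algorithm splits its value estimate into a linear part and a residual. The linear part is backed up at the $n$ representatives only. The residual is backed up at every state, but it is small and so needs few samples. Starting from $Q_0=0$, iteration $t$ uses fresh samples as follows.

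1. Let $U_t(s)$ be $\max_aQ_t(s,a)$, clipped to $[0,H]$.
2. Let $y_t(i)$ be the midpoint of the range of $U_t$ on cell $i$. Set $g_t=Ly_t$ and $h_t=U_t-g_t$.
3. For each $i$ and $a$, average $g_t$ over $m_1$ next states of $(s_i,a)$. Let $x_{t,a}(i)$ be $r_a(s_i)$ plus $\gamma$ times this average.
4. For each $s$ and $a$, let $\hat h_t(s,a)$ be the average of $h_t$ over $m_2$ next states of $(s,a)$. If $m_2=0$, set $\hat h_t=0$.
5. Set $Q_{t+1}(s,a)=(Lx_{t,a})(s)+\gamma\hat h_t(s,a)$.

**Proposition 2.** Let $\varepsilon\le H$ and $\varepsilon'=\varepsilon/(180H^4)$. Suppose $\delta\le1/3$ and $\beta\le\varepsilon'$. There are choices
$$m_1=O(H^6\Lambda/\varepsilon^2),\qquad m_2=O(\delta^2H^8\Lambda/\varepsilon^2)\cdot\mathbf 1[\varepsilon'<\delta]$$
for which the greedy policy after $O(H\Lambda)$ iterations is $\varepsilon$-optimal with probability at least $3/4$ in every $\beta$-compatible task.

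## 4 Connections to Value-Predictive Representations

Theorem 4 of Lehnert and Littman (2020) states that, when the model is exact, the value of every abstract policy is linear in $\phi$. This holds for one-hot features but fails for real-valued ones. Take the three states of Section 3.1, make them absorbing, and let action $j\in\{1,2\}$ pay the $j$th feature. The model is exact and the optimal policy is abstract. Its value is proportional to $(1,\frac12,1)$, which is not in $\mathcal L$. Their proof uses a vector $v$ with $\phi_s^\top v=\sum_a\pi(s,a)\phi_s^\top q_a$ at all states, and such a vector need not exist.

Both $\Delta$ and $\delta$ are worst-case quantities, and a few unusual states can make them large. The same phenomenon appears when states and rewards are averaged over.

Let $\mu$ be a distribution with full support. Assume that the features are whitened and have constant length:
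$$\mathbb E_\mu[\phi_s\phi_s^\top]=I,\qquad\|\phi_s\|_2^2=n.\tag{2}$$
Draw $w\sim\mathcal N(0,I)$ and set $f(s)=\phi_s^\top w/\sqrt n$, which is standard normal at each state. Consider the task in which all states are absorbing and the actions pay $f$ or $-f$. (Rewards are unbounded in this section only.) It has an exact LSFM, and $V^*=H|f|$.

Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal L$. For a partition $\mathcal P$ of $\mathcal S$, let $\Pi_{\mathcal P}$ be the projection onto functions constant on its cells. With $\|\cdot\|_F$ the Frobenius norm of operators on $L^2(\mu)$, define
$$\Delta_2^2=\mathbb E_w\big\|(I-\Pi)|f|\big\|_{L^2(\mu)}^2,\qquad \delta_2^2=\min_{\mathcal P}\frac1n\|\Pi-\Pi_{\mathcal P}\|_F^2 .$$

**Theorem 3.** Every representation satisfying (2) has $\Delta_2/2\le\delta_2\le52\Delta_2$.

The average error of the best linear fit to $V^*$ is therefore proportional to the average distance from a state aggregation. The constants are again independent of the dimension.

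## 5 Discussion

Expectation models have known limits. They suffice for linear policy evaluation (Parr et al., 2008; Sutton et al., 2008; Wan et al., 2019), but not in general for planning with action values (Kudashkina et al., 2021). Equivalence under action sequences need not preserve optimal values (Castro et al., 2009). Ni et al. (2024) and Jiang (2024) discuss the related weakness of deterministic latent prediction in stochastic environments. Lehnert and Littman (2020, Figure 4) themselves give a reward-predictive representation that is not a bisimulation, and their later clustering algorithm uses discrete latent states (Lehnert et al., 2022). These works show that failures can occur. Theorem 1 identifies all representations for which they occur and measures their cost in samples.

Two endpoints of Theorem 1 were known: tabular learning, and exact state aggregation (Givan et al., 2003; Li et al., 2006), which reduces to tabular learning on $n$ states. Linear MDPs also admit bounds free of $|\mathcal S|$ (Jin et al., 2020). They require $P_a$ to map *every* function into the feature span, whereas an LSFM requires this only of functions already in the span. Theorem 1 shows that this weakening can forfeit the whole saving. Du et al. (2020) and Lattimore et al. (2020) construct particular features that amplify approximation errors. In contrast, Proposition 1(a) involves no model error and applies to any given features with positive defect.

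Several proof ideas come from earlier work. The case $\Delta=0$ of Theorem 2 is the finite lattice form of the Stone–Weierstrass theorem (Stone, 1948). Kitaev (2024) proved that finite-dimensional approximate $C^*$-algebras are close to exact ones, with dimension-free constants, and Theorem 2 is a commutative relative of that result. The proof below borrows his use of approximate unitaries and replaces his topological argument by a packing count. The algorithm is phased value iteration (Kearns and Singh, 1999) with a control variate, in the spirit of Sidford et al. (2018). The change of measure in Proposition 1 is standard for bandits (Auer et al., 2002). The rounding in Theorem 3 resembles pivot clustering (Ailon et al., 2008).

Theorem 1 concerns the worst compatible task, so it does not contradict the positive transfer experiments of Lehnert and Littman. Narrower task families can be much easier. For example, a deterministic $0$-compatible task satisfies $\phi_{s'}^\top=\phi_s^\top M_a$ and is solved with $n|\mathcal A|$ queries. The exact dependence on $H$ for small positive $\delta$ remains open, as does a matching upper bound without a generative model.

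## 6 Conclusion

This article determines the worst-case value of a reward-predictive representation for solving a new task. When the model is exact and high accuracy is required, the task behaves as if it had $n+\delta^2|\mathcal S|$ states. Thus the one-hot assumption that links LSFMs to bisimulations is also necessary, in an approximate sense, for saving data across all compatible transition functions. Guarantees for other real-valued representations must use more about the task than its expected feature dynamics.

## Appendix A. Proofs of Theoretical Results

### A.1 Rigidity Theorem

**Proof of Lemma 1.** Let $T$ and $c$ attain $\delta$. For $\theta\in\mathbb R^n$, the function $g(s)=\theta^\top T\phi_s$ lies in $\mathcal L$ and satisfies $|g(s)-\theta_{c(s)}|\le\delta\|\theta\|$. Its values $y_i=g(s_i)$ therefore satisfy $\|y\|\ge(1-\delta)\|\theta\|$. So $\theta\mapsto y$ is a bijection and every $y$ has an interpolant. The interpolant is unique because $\dim\mathcal L=n$. Finally, $|g(s)-y_{c(s)}|\le2\delta\|\theta\|\le3\delta\|y\|$. ∎

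**Proof of Theorem 2.** If $\delta>1/3$, then $\Delta\le1/2\le6\delta$. Otherwise, any $f\in\mathcal L$ with $\|f\|\le1$ equals $Ly$ with $\|y\|\le1$. By Lemma 1, both $|f(s)|$ and $(L|y|)(s)$ are within $3\delta$ of $|y_{c(s)}|$. Hence $\Delta\le6\delta$.

Because $\delta\le1$, it remains to assume $\Delta\le10^{-6}$ and prove $\delta\le12\Delta$. Extend $d$ to complex functions as the distance to $\mathcal L_{\mathbb C}=\mathcal L+i\mathcal L$. This leaves $d$ unchanged on real functions. Put $\rho=10^{-4}$ and $\eta=2\cdot10^{-5}$.

*Step 1: Products.* For $|x|\le1$, we have $x^2=\int_{-1}^1|x-t|\,dt-1$. So every $f\in\mathcal L$ with $\|f\|\le1$ has
$$d(f^2)\le\Delta\int_{-1}^1(1+|t|)\,dt=3\Delta .$$
The identity $fg=(\frac{f+g}2)^2-(\frac{f-g}2)^2$ and rescaling give $d(fg)\le6\Delta\|f\|\|g\|$ on $\mathcal L$. Separating real and imaginary parts,
$$d(vv')\le12\sqrt2\,\Delta\|v\|\|v'\|\le\eta\|v\|\|v'\|\qquad(v,v'\in\mathcal L_{\mathbb C}).\tag{3}$$
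For arbitrary $u,u'$ of norm at most one, apply (3) to their best approximations. This gives
$$d(uu')\le d(u)+d(u')+d(u)d(u')+\eta(1+d(u))(1+d(u')).$$
In particular, for such $u$ and $u'$,
$$d(u)+d(u')\le2.5\rho\quad\Longrightarrow\quad d(uu')\le3\rho.\tag{4}$$

*Step 2: Resolved sets.* Call $E\subseteq\mathcal S$ *resolved* if $d(\mathbf 1_E)\le1/4$. In that case choose $f\in\mathcal L$ within $1/4$ of $\mathbf 1_E$ and put $x=2f-\frac12$. Then $\mathbf 1_E=(|x|-|x-1|+1)/2$, and both $x$ and $x-1$ have norm at most $2$. Hence $d(\mathbf 1_E)\le2\Delta$.

By (4), the intersection of two resolved sets is resolved. So is the complement of a resolved set. The resolved sets thus form a Boolean algebra, whose atoms partition $\mathcal S$. Define
$$\omega=\max\{f(t)-f(s): f\in\mathcal L,\ \|f\|\le1,\ s\text{ and }t\text{ in the same atom}\}.$$
Steps 3 and 4 show that $\omega\le1$.

*Step 3: Correcting unimodular functions.* Let $\mathcal U$ be the set of complex functions $u$ with $|u|\equiv1$ and $d(u)\le\rho$. We claim that if $|u|\equiv1$ and $d(u)\le3\rho$, then some $\tilde u\in\mathcal U$ is within angle $4\rho$ of $u$ at every state. Call $\tilde u$ a *correction* of $u$.

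Choose $v\in\mathcal L_{\mathbb C}$ with $\|v-u\|\le3\rho$ and set $\tilde u=v/|v|$. The angle between $u$ and $\tilde u$ is at most $\arcsin(3\rho)\le4\rho$. Pointwise,
$$\Big|\tilde u-\frac{3v-v^2\bar v}2\Big|=\frac{(|v|-1)^2(|v|+2)}2\le14\rho^2 .$$
Two applications of (3) give $d(v^2\bar v)\le3\eta$. Therefore $d(\tilde u)\le14\rho^2+1.5\eta\le\rho$, which proves the claim.

*Step 4: A packing argument.* Suppose $\omega>1$. Fix an atom $E$, states $s_0,t_0\in E$, and $f\in\mathcal L$ with $\|f\|\le1$ and $f(t_0)-f(s_0)>1$. On unimodular functions, define the pseudometric
$$D(u,u')=\max_{s\in E}|\arg w(s)|,\qquad w=\frac{u\,\overline{u'}}{u(s_0)\overline{u'(s_0)}} .$$
A correction moves a function by at most $8\rho$ in $D$. For $x>0$, let $M(x)$ be the largest size of a subset of $\mathcal U$ with pairwise distances at least $x$. It is positive because $1\in\mathcal U$, and finite because the torus of unimodular functions is compact.

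Squaring expands distances on $\mathcal U$:
$$D(u^2,u'^2)\ge\min\{0.2,\ 2D(u,u')\}.\tag{5}$$
To see this, suppose the left side is below $0.2$. Then at each state of $E$, the function $w$ is within angle $0.1$ of $1$ or of $-1$. Let $E'\subseteq E$ be the set where it is near $-1$. The function $\mathbf 1_E(1-w)/2$ is within $0.05$ of $\mathbf 1_{E'}$. By (4), $d(w)\le3\rho$, and by (4) again, $d(\mathbf 1_E(1-w)/2)\le3\rho$. So $E'$ is resolved. Since $E$ is an atom and $s_0\notin E'$, the set $E'$ is empty. Squaring therefore doubles $\arg w$ throughout $E$, which proves (5).

By (4), the square of each element of $\mathcal U$ has a correction. If $32\rho\le x\le0.1$, then by (5) the corrected squares of an $x$-separated set have pairwise distances at least $2x-16\rho\ge1.5x$. Thus $M(x)\le M(1.5x)$. Applying this seven times, starting at $x=0.005$, gives
$$M(0.005)\le M(0.005\cdot1.5^7)\le M(0.06).\tag{6}$$

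On the other hand, $z=e^{if/100}$ is within $\rho/2$ of $1+if/100\in\mathcal L_{\mathbb C}$. By (4), for each $u\in\mathcal U$ the product $uz$ has a correction $u^+$. Since $0.01\le D(uz,u)\le0.02$,
$$0.009\le D(u^+,u)\le0.021 .$$
Adding the points $u^+$ to a $0.06$-separated set therefore produces a $0.005$-separated set of twice the size. So $M(0.005)\ge2M(0.06)$, contradicting (6). Hence $\omega\le1$.

*Step 5: Sharpening.* Let $f,s,t$ attain $\omega$ and put $x=2f-f(s)-f(t)$. Then $\|x\|\le4$, $x(t)=\omega$ and $x(s)=-\omega$. The function $h=(|x+1|-|x-1|)/2$ is $x$ clipped to $[-1,1]$, and $d(h)\le5\Delta$. Its best approximation $g\in\mathcal L$ has $\|g\|\le1+5\Delta$. Since $\omega\le1$, it also has $g(t)-g(s)\ge2\omega-10\Delta$. By the definition of $\omega$,
$$2\omega-10\Delta\le(1+5\Delta)\omega,$$
so $\omega\le11\Delta$.

*Step 6: Counting atoms.* Choose one state from each atom, say $s_1,\dots,s_k$, and consider the evaluation map $\mathcal L\to\mathbb R^k$. It is injective because
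$$\|g\|\le\max_i|g(s_i)|+\omega\|g\|.\tag{7}$$
It is also surjective. Otherwise some $\lambda\ne0$ satisfies $\sum_i\lambda_ig(s_i)=0$ for all $g\in\mathcal L$. The union $E$ of the atoms with $\lambda_i>0$ is resolved, so some $g\in\mathcal L$ is within $1/4$ of $\mathbf 1_E-\frac12$. This $g$ has $\sum_i\lambda_ig(s_i)\ge\|\lambda\|_1/4>0$, a contradiction.

Hence $k=n$. Let $\ell_1,\dots,\ell_n\in\mathcal L$ satisfy $\ell_i(s_j)=\mathbf 1[i=j]$. Choose $T$ with $T\phi_s=(\ell_i(s))_i$, and let $c(s)$ be the index of the atom containing $s$. For $\|y\|\le1$, the function $g=\sum_iy_i\ell_i$ has norm at most $1/(1-\omega)$ by (7). Therefore
$$|y^\top(T\phi_s-e_{c(s)})|=|g(s)-g(s_{c(s)})|\le\frac{\omega}{1-\omega}\le12\Delta .$$
Maximizing over $y$ gives $\delta\le12\Delta$. ∎

### A.2 Lower Bounds

**Proof of Proposition 1.** *The tasks.* Choose states with $r(s_+)=1$ and $r(s_-)=0$, and write $[s]$ for the point mass at $s$. Each case uses a set $X\subseteq\mathcal S$ of size $k$, functions $(\ell_x)_{x\in X}$, a function $f\in\mathcal L$ with $\|f\|\le1$, and two distributions $p,q$.

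- In case (a), $X=\mathcal S$, $\ell_x=\mathbf 1_{\{x\}}$, and $f$ attains $\Delta$. By linear programming duality, some signed measure $\nu$ with $\|\nu\|_1=1$ annihilates $\mathcal L$ and has $\sum_s\nu(s)|f(s)|=\Delta$. It annihilates constants, so $\nu=(p-q)/2$ for two distributions $p,q$. They satisfy
$$\mathbb E_pg=\mathbb E_qg\ \ (g\in\mathcal L),\qquad\mathbb E_p|f|-\mathbb E_q|f|=2\Delta.\tag{8}$$
- In case (b), $X=\{s_1,\dots,s_n\}$ and $\ell_{s_i}=Le_i$ as in Lemma 1. Also $f=0$, $p=[s_+]$ and $q=[s_-]$.
- In case (c), $X=\mathcal S$, $\ell_x=\mathbf 1_{\{x\}}$, $f=0$, $p=[s_+]$ and $q=[s_-]$.

In all cases, $\ell_x(x')=\mathbf 1[x=x']$ on $X$, and $\sum_x|\ell_x(s)|\le2$ at every state.

Let $B=\lfloor|\mathcal A|/2\rfloor\ge2$. Label the actions by pairs $(\sigma,b)\in\{\pm1\}\times\{1,\dots,B\}$, and let a leftover action duplicate one of them. Fix $0<\tau\le1/8$. For $\theta\in\{0,\dots,B\}^X$, define
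$$z(s,b)=\frac12+\tau\sum_{x\in X}\ell_x(s)\mathbf 1[\theta_x=b]\ \in\Big[\frac14,\frac34\Big],$$
$$K(\cdot\mid s,\sigma,b)=\frac{1+\sigma f(s)}4[s_+]+\frac{1-\sigma f(s)}4[s_-]+\frac{z(s,b)}2\,p+\frac{1-z(s,b)}2\,q .$$
In task $\theta$, the state stays unchanged with probability $\gamma$ and otherwise moves according to $K$.

*Compatibility.* For $g\in\mathcal L$, the function $P_{(\sigma,b)}g$ is the sum of an element of $\mathcal L$ that does not depend on $\theta$ and the term
$$\frac{1-\gamma}2\Big(z(\cdot,b)-\frac12\Big)(\mathbb E_pg-\mathbb E_qg).$$
In case (a) this term vanishes by (8), so all tasks have the same $M_a$ and $F_a$. In case (b) it lies in $\mathcal L$. In case (c) its norm is at most $\tau\|g\|/H$.

*Values.* For any policy, $v^\pi=(1-\gamma^2)V^\pi$ solves $v^\pi=r+\lambda K^\pi v^\pi$ with $\lambda=\gamma/(1+\gamma)\in[\frac13,\frac12)$. So $v^*=(1-\gamma^2)V^*$ is the optimal value for the kernel $K$ and discount $\lambda$, and $0\le v^*\le2$. Put $J=v^*(s_+)-v^*(s_-)$ and $G=\mathbb E_pv^*-\mathbb E_qv^*$. The Bellman equation reads
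$$v^*(s)=\text{const}+r(s)+\frac\lambda4|J|\,|f(s)|+\frac\lambda2\max_b\big(z(s,b)G\big).$$
As $s$ varies, the term containing $f$ changes by at most $1/4$. The last term changes by at most $\tau|G|\le|G|/8\le1/4$. Hence $J\ge1/2$.

In cases (b) and (c), $G=J\ge G_0$. In case (a), (8) gives
$$G\ge\frac\lambda4J\cdot2\Delta-\frac{|G|}8\ge\frac\Delta{12}-\frac{|G|}8,$$
so again $G\ge\Delta/14=G_0$.

At a state $x\in X$ with $\theta_x\ne0$, every action with $b\ne\theta_x$ falls short of the maximum in this Bellman equation by at least $\lambda\tau G/2\ge\tau G_0/6$. Since $1/(1-\gamma^2)\ge H/2$, every policy satisfies
$$V^*(x)-V^\pi(x)\ge\frac{H\tau G_0}{12}\,\pi(b\ne\theta_x\mid x).\tag{9}$$

Set $\tau=36\varepsilon/(HG_0)$, which is at most $1/8$ by hypothesis. In case (c), $\tau/H=72\varepsilon/H^2\le\beta$, as compatibility requires. By (9), an $\varepsilon$-optimal policy plays $b=\theta_x$ at $x$ with probability at least $2/3$ whenever $\theta_x\neq0$. Let $\hat\theta_x$ be the most likely value of $b$ at $x$ under the returned policy.

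*Information.* Draw the coordinates of $\theta$ independently. Each is $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,B\}$. Suppose a successful agent makes at most $N$ queries. Let $W_x$ be the sum of $\ell_x(s)^2$ over its queries $(s,a)$. Then $\sum_xW_x\le4N$, so some $x$ has $\mathbb E[W_x\mid\theta_x=0]\le8N/k$. Fix this $x$.

Let $\mathbb P_b$ be the joint law of the other coordinates, the observations and the output, given $\theta_x=b$. Under $\mathbb P_0$ and $\mathbb P_b$, a query has different laws only if its action has second component $b$. The difference comes from a coin of bias $z(s,b)$, which is used with probability $(1-\gamma)/2$. For biases in $[\frac14,\frac34]$, the Kullback–Leibler divergence is at most $16/3$ times the squared difference. By data processing, such a query contributes at most $3\tau^2\ell_x(s)^2/H$. The chain rule gives
$$\sum_{b=1}^B\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_b)\le\frac{24\tau^2N}{Hk}.$$
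By Pinsker's and Jensen's inequalities,
$$\frac34\le\frac1B\sum_{b=1}^B\mathbb P_b(\hat\theta_x=b)\le\frac1B+\sqrt{\frac{12\tau^2N}{HkB}} .$$
Hence $N\ge HkB/(192\tau^2)$. Substituting $\tau$ and using $B\ge|\mathcal A|/3$ completes the proof. ∎

**Proof of Corollary 1.** The claim is trivial if $\Delta=0$. Otherwise use case (a) with $\tau=1/8$. For the first statement, take $\theta\equiv1$ and $\theta\equiv2$. For the second, assign the values $1$ and $2$ to two states with equal features. Any distribution over actions misses one of these two values with probability at least $1/2$. By (9), the loss is at least $H\Delta/2688$. ∎

### A.3 Upper Bound and Main Theorem

**Proof of Proposition 2.** *The residual is small.* Let $o_t$ be the largest difference between two values of $U_t$ in one cell. By Lemma 1,
$$\|g_t\|\le2H,\qquad\|x_{t,a}\|\le3H,\qquad\|h_t\|\le o_t/2+3\delta H.$$
Within a cell, $Lx_{t,a}$ varies by at most $18\delta H$, and $\hat h_t(\cdot,a)$ varies by at most $2\|h_t\|$. Maximizing over actions and clipping do not increase this variation. So $o_{t+1}\le\gamma o_t+24\delta H$. Since $o_0=0$, it follows that $o_t\le24\delta H^2$ and
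$$\|h_t\|\le15\delta H^2\tag{10}$$
for every outcome of the sampling.

*Each backup is accurate.* Let $\zeta=\varepsilon/(4H^2)$, and run $\lceil H\log(1/\zeta)\rceil=O(H\Lambda)$ iterations. Put $u=r_a+\gamma P_ag_t$, and let $u^\circ=(u(s_i))_i$. Then
$$Q_{t+1}(\cdot,a)-(r_a+\gamma P_aU_t)=L(x_{t,a}-u^\circ)+(Lu^\circ-u)+\gamma\big(\hat h_t(\cdot,a)-P_ah_t\big).$$
Each of the three terms can be made at most $\zeta/3$.

- For the first term, condition on earlier iterations. By Hoeffding's inequality and $\|Ly\|\le2\|y\|$, it suffices to take $m_1=O(H^2\Lambda/\zeta^2)$.
- For the second term, compatibility gives $d(u)\le3\beta H$. The map $u\mapsto Lu^\circ$ fixes $\mathcal L$ and has norm at most $2$. So $\|Lu^\circ-u\|\le3d(u)\le9\beta H\le\zeta/3$.
- For the third term, if $\delta\le\varepsilon'$, then (10) gives $\|h_t\|\le\zeta/3$ and $m_2=0$ suffices. Otherwise Hoeffding's inequality and (10) show that $m_2=O(\delta^2H^4\Lambda/\zeta^2)$ suffices. Rounding up costs only a constant factor, because $15\delta H^2>\zeta/3$.

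The factor $\Lambda$ pays for a union bound over all states, actions and iterations, with total failure probability at most $1/4$. Outside the failure event, $\|Q_{t+1}-Q^*\|\le\gamma\|Q_t-Q^*\|+\zeta$. The last iterate is therefore within $2H\zeta$ of $Q^*$. A policy that is greedy for $Q$ loses at most $2H\|Q-Q^*\|$ (Singh and Yee, 1994), which here is at most $4H^2\zeta=\varepsilon$. ∎

**Proof of Theorem 1.** For the upper bound, let $\varepsilon'=\varepsilon/(180H^4)$. If $\delta\le1/3$ and $\beta\le\varepsilon'$, Proposition 2 uses $O(H\Lambda)\,|\mathcal A|\,(nm_1+|\mathcal S|m_2)$ queries, which is the claimed bound. Otherwise $S_{\rm eff}(\varepsilon')\ge|\mathcal S|/9$, because $\varepsilon'<1/3$. In that case apply Proposition 2 to the tabular representation, which has distance zero and with which every task is $0$-compatible.

For the lower bound, it suffices to obtain each of the three terms of $S_{\rm eff}$ separately, for small enough $c_0$.

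- If $\varepsilon<c_0H\delta$, then Theorem 2 gives $\Delta\ge10^{-6}\delta>0$. Proposition 1(a) applies and yields the term $\delta^2|\mathcal S|$.
- If $\varepsilon<c_0H\beta$, then Proposition 1(c) yields the term $|\mathcal S|$.
- If $\delta\le1/3$, then Proposition 1(b) yields the term $n$. If $\delta>1/3$, then $\Delta\ge10^{-6}/3$ by Theorem 2, and Proposition 1(a) yields a constant multiple of $|\mathcal S|\ge n$. ∎

### A.4 Random Rewards

**Proof of Theorem 3.** *First inequality.* Let $\mathcal P$ attain $\delta_2$, and let $\xi$ be a standard Gaussian vector in $L^2(\mu)$. We may write $f=\Pi\xi/\sqrt n$. Put $f'=\Pi_{\mathcal P}\xi/\sqrt n$, and define the centred functions $h=|f|-\mathbb E_\xi|f|$ and $h'=|f'|-\mathbb E_\xi|f'|$. Taking absolute values and centring do not increase mean squared distances, so $\mathbb E\|h-h'\|_{L^2(\mu)}^2\le\delta_2^2$.

In the basis of normalized cell indicators, $h'$ has independent centred coefficients of variance at most $1/n$. Hence
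$$\mathbb E\|(I-\Pi)h'\|_{L^2(\mu)}^2\le\|(I-\Pi)\Pi_{\mathcal P}\|_F^2/n\le\delta_2^2 .$$
The function $\mathbb E_\xi|f|$ is constant, so $(I-\Pi)|f|=(I-\Pi)h$. The triangle inequality gives $\Delta_2\le2\delta_2$.

*Second inequality.* Let $k_{st}=\phi_s^\top\phi_t/n$. This is both the cosine between two feature vectors and the correlation of $f(s)$ and $f(t)$. Let $m=n\mu$. By (2), $\sum_tm_tk_{st}^2=1$ for every $s$. Define
$$a_s=\sum_tm_tk_{st}^2(1-k_{st})\ge0,\qquad a=\mathbb E_\mu a_s .$$
The Hermite expansion of $|x|$ has coefficient $1/\sqrt\pi$ on $\chi(x)=(x^2-1)/\sqrt2$. Different Hermite degrees are uncorrelated, and $\mathbb E[\chi(f(s))\chi(f(t))]=k_{st}^2$. Since $\Pi$ has kernel $nk_{st}$ with respect to $\mu$,
$$\pi\Delta_2^2\ge\mathbb E\|(I-\Pi)\chi(f)\|_{L^2(\mu)}^2=1-\sum_{s,t}\mu_sm_tk_{st}^3=a.\tag{11}$$

It remains to construct a partition with $\|\Pi-\Pi_{\mathcal P}\|_F^2\le852na$. Call $s$ *good* if $a_s\le1/100$. If no state is good, the one-cell partition suffices. Otherwise, repeatedly choose as a *pivot* an unassigned good state $i$ with the smallest $a_i$. Let its cell $C_i$ consist of all unassigned $t$ with $k_{it}\ge1/2$. Stop when every good state is assigned.

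Let $B_i=\{t:k_{it}\ge0.9\}$. Distinct pivots are more than $60^\circ$ apart and $\arccos0.9<30^\circ$, so the sets $B_i$ are disjoint. The definition of $a_i$ gives $\sum_{t\notin B_i}m_tk_{it}^2\le10a_i$. Together with $k_{it}\ge1/2$ on $C_i$, this yields
$$m(B_i)\ge1-10a_i,\qquad m(C_i\setminus B_i)\le40a_i,\qquad\sum_{t\in C_i}2m_t(1-k_{it})\le8a_i.\tag{12}$$

A state $t\in B_i$ either lies in $C_i$, in which case $a_t\ge a_i$, or lies in $C_j\setminus B_j$ for an earlier pivot $j$. Using $a_i\le1/100$ and (12),
$$0.9\sum_ia_i\le\sum_ia_i\,m(B_i)\le na+0.4\sum_ia_i .$$
So $\sum_ia_i\le2na$. Since $\sum_im(B_i)\le n$, the number of pivots is at most $n+20na$.

The unassigned states are not good, so their total $m$-mass is at most $100na$. Add them to the first cell, and call the resulting partition $\mathcal P$. Approximating each $\phi_t$ by the feature vector of its pivot, and using $\mu_t\|\phi_t-\phi_i\|_2^2=2m_t(1-k_{it})\le4m_t$, gives
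$$\|(I-\Pi_{\mathcal P})\Pi\|_F^2\le8\sum_ia_i+400na\le416na .$$
Finally,
$$\|\Pi-\Pi_{\mathcal P}\|_F^2=(|\mathcal P|-n)+2\|(I-\Pi_{\mathcal P})\Pi\|_F^2\le852na .$$
By (11), $\delta_2^2\le852\pi\Delta_2^2\le52^2\Delta_2^2$. ∎
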